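# THE PRICE OF COUPLING: COMMUNICATION COMPLEXITY OF COORDINATE-STRUCTURED HETEROGENEITY IN FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that federated data are nearly homogeneous for a large block of parameters and heterogeneous for a small one. Can the large block be communicated at a rate set by its own similarity constant? We answer this question for non-convex objectives by determining the number of bits needed to find a stationary point. The bounds match up to one logarithm, and up to constants in the main regimes. In general the answer is no: every randomized protocol pays for the coupling between the blocks. This price, however, saturates. Once the coupling exceeds the geometric mean of the two block constants by a logarithmic factor, a one-time bilinear correction of the server's loss removes the excess. A logarithmic factor is necessary here. The lower bounds place no restriction on local computation or on the encoding of messages, and they hold in polylogarithmic dimension. We also determine the complexity when similarity is described by a matrix.

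## 1 INTRODUCTION

Consider $M$ machines that minimize

$$h(x,y)=\frac1M\sum_{m=1}^M h_m(x,y),\qquad (x,y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}. \tag{1}$$

Machine 1 is the server, and the others are devices. If the residual $r=h-h_1$ has a small Hessian, the server can travel far using its own loss before it must contact anyone.

The paper *Complexity-Separated Schemes for Addressing Structured Heterogeneity in Federated Learning*, cited below as [HASCA], observes that this Hessian can be much smaller in some parameters than in others. It bounds the blocks of $\nabla^2r$ by three constants $\delta_x\le\delta_y$ and $\delta_{xy}$. Its method C-HASCA finds an $\varepsilon$-stationary point after the devices upload

$$\mathcal O\big(\tau d_x\delta_x+\tau d_y\delta_y+\tau(d_x+d_y)\delta_{xy}\big) \tag{2}$$

coordinates. Here $\tau=\Delta/\varepsilon^2$, and $\Delta$ is the initial optimality gap. The motivating case is $d_x\gg d_y$ and $\delta_x\ll\delta_y$.

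The first two terms of (2) are separated, since each block pays for its own heterogeneity. The third can cancel the whole benefit. The lower bound in [HASCA] assumes $\delta_{xy}<\delta_x$, where that term is dominated by the others. This is a narrow regime. A rank-one Hessian, for example, has an off-diagonal block whose norm is the geometric mean of the diagonal norms. It therefore remained open whether coordinate-based heterogeneity can be separated at all.

**The answer.** Let $d=d_x+d_y$ and $d_*=\min\{d_x,d_y\}$. For every $\delta_{xy}\le\delta_y$, the number of bits per device is

$$\mathcal B=\tau d_x\delta_x+\tau d_y\delta_y+d\,\min\Big\{\tau\delta_{xy},\ \ \tau\sqrt{\delta_x\delta_y}\,\log d_*+d_*\Big\}, \tag{3}$$

up to at most one logarithm. Corollary 1 gives the precise statement. Up to the threshold in (3), no protocol avoids the third term of (2). Well beyond the threshold, (2) can be improved.

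## 2 NOTATION

Norms are Euclidean or operator norms, and $\log$ is binary. The letters $c$ and $C$ denote small and large absolute constants that may change between occurrences. We write $z=(x,y)$ and $\bar\delta=\sqrt{\delta_x\delta_y}$.

In a *protocol*, machine $m$ knows the entire function $h_m$. It may use unlimited computation and public randomness. Each device exchanges bits with the server over its own link. The history of a link determines whose turn it is and when the exchange ends. With probability at least $2/3$, the server must output an *$\varepsilon$-solution*, that is, a point with $\|\nabla h(z)\|\le\varepsilon$. We use two worst-case measures, each maximized over links.

• **Total cost.** The number of bits sent in both directions. Our upper bounds use this measure.

• **Uplink cost.** The number of bits sent by the device. For a fixed word length this corresponds to the measure in (2). Our lower bounds use this measure.

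We regard $M$ as fixed. The upper bounds grow by a factor $\mathcal O(\log M)$, and the lower bounds do not depend on $M$.

## 3 OUR CONTRIBUTION

• **Full separation is impossible.** Theorem 2 shows that the coupling term is necessary for arbitrary protocols, even when the downlink may be far larger than the uplink. At $\delta_{xy}=\bar\delta$, the large block saves a factor of order $\sqrt{\delta_y/\delta_x}$, whereas full separation would save $\delta_y/\delta_x$.

• **The cost of coupling saturates.** Theorem 1 gives a deterministic protocol whose leading term does not depend on $\delta_{xy}$. It improves on (2) by an unbounded factor when the coupling is strong.

• **The threshold contains a logarithm.** When $\tau\bar\delta\ge d_*$ and the parameters are polynomially related, saturation occurs at $\delta_{xy}\asymp\bar\delta\log d$.

• **A spectral formula.** If $-\Sigma\preceq\nabla^2r\preceq\Sigma$, the complexity is $\tilde\Theta(\tau\|\Sigma\|^{1/2}\operatorname{tr}\Sigma^{1/2})$, provided that a polylogarithmic number of leading eigenvalues are comparable.

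## 4 RELATED WORKS

### 4.1 COMPLEXITY SEPARATION

Gradient sliding (Lan, 2016) separates the oracle costs of two convex summands. Gasnikov et al. (2022) separate two blocks of variables for smooth, strongly convex objectives. Under similarity, Bylinkin et al. (2026) separate groups of data, and [HASCA] introduces the block model studied here. Nguyen et al. (2026) study block coupling in convex-concave problems, with lower bounds for span methods. Safaryan et al. (2021) and Yue et al. (2023) reduce communication by using matrix bounds on the Hessian of the objective itself.

### 4.2 HESSIAN SIMILARITY

The use of similarity goes back to Shamir et al. (2014). For strongly convex problems, the lower bound of Arjevani and Shamir (2015) on rounds is attained by Kovalev et al. (2022). Patel et al. (2022) and Woodworth et al. (2023) treat non-convex problems. Our algorithm keeps the central idea of C-HASCA, which is to refresh blocks of $\nabla r$ at different frequencies.

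### 4.3 LOWER BOUNDS IN BITS

Tsitsiklis and Luo (1987) and Alistarh and Korhonen (2021) prove unrestricted lower bounds for convex minimization that are logarithmic in $1/\varepsilon$. Babichenko et al. (2019) treat discrete local search. For stationary points, Gruntkowska et al. (2024) and Tyurin (2025) restrict the algorithms and the compressors. The bound of [HASCA] counts the oracle calls of span methods and multiplies them by the block lengths. We know of no earlier lower bound that captures the coupling term of (2).

## 5 SETUP

All $h_m$ are twice continuously differentiable. We assume neither convexity nor a bound on their Hessians.

**Assumption 1.** *$h(0)-\inf h\le\Delta$.*

**Assumption 2.** *At every point, $r=h-h_1$ satisfies*

$$\|\nabla^2_{xx}r\|\le\delta_x,\qquad\|\nabla^2_{xy}r\|\le\delta_{xy},\qquad\|\nabla^2_{yy}r\|\le\delta_y .$$

Assumption 2 is the block assumption of [HASCA]. All constants are known to the machines. Throughout, $\delta_x\le\delta_y$ and the accuracy is nontrivial, meaning $\tau\delta_x\ge C$.

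The server is given $\nabla h(0)$. If it knows only that $\|\nabla r(0)\|\le\zeta$, Lemma 1 supplies a sufficient approximation for an additional $\mathcal O(d\log(2+\zeta/\varepsilon))$ bits.

## 6 ALGORITHMS AND ANALYSIS

### 6.1 TWO BLOCKS

The devices do not know $h_1$, so they cannot compute $\nabla r$. We avoid the need for this by quantizing with side information (Davies et al., 2021) and applying a linear hash, in the manner of Körner and Marton (1979).

**Lemma 1.** *Let each machine hold $g_m\in\mathbb R^k$, and let the server know a point within distance $R$ of their mean. One message of $\mathcal O(k\log(2+R/\eta))$ bits from each device determines the mean to within $\eta$. The same holds for a single sender and receiver.*

We state the method for $J$ blocks $z=(z_1,\dots,z_J)$ of sizes $d_i$. The server uses a model $\tilde h\in C^2$ and maintains an estimate $e$ of the gradient of $\tilde r=h-\tilde h$. The devices store a lagging copy $\hat z$ of the iterate.

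---

**Algorithm 1** Lazy two-way tracking

**Input:** server model $\tilde h$, rates $\nu_1,\dots,\nu_J\ge1/\tau$

**Parameters:** $\eta=\varepsilon/(20J^{3/2})$ and $s_i=\eta/\nu_i$

1. Set $z=\hat z=0$ and $e=\nabla\tilde r(0)$.
2. The server moves $z$ at unit speed in the direction $-(\nabla\tilde h(z)+e)$.
3. Whenever the distance travelled is a positive multiple of $s_i$, block $i$ is refreshed using Lemma 1:
   - the server sends a new $\hat z_i$ with $\|\hat z_i-z_i\|\le s_i$;
   - the machines evaluate $\nabla_ih_m(\hat z)$, and the server obtains $e_i$ with $\|e_i-\nabla_i\tilde r(\hat z)\|\le\eta$.
4. **Output** $z$ as soon as $\|\nabla\tilde h(z)+e\|\le3\varepsilon/4$.

---

**Lemma 2.** *Suppose Assumption 1 holds. Suppose also that, for all $i,j$,*

$$\|\nabla_i\tilde r(z)-\nabla_i\tilde r(z')\|\le\min\{\nu_i,\nu_j\}\|z-z'\|+\eta \tag{4}$$

*whenever $z,z'$ differ only in block $j$ and all their blocks have norm at most $3\Delta/\varepsilon$. Then Algorithm 1 finds an $\varepsilon$-solution at total cost $\mathcal O\big(J^{3/2}\log(2J)\,\tau\sum_id_i\nu_i\big)$.*

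The choice $\tilde h=h_1$ already gives (2), now in bits and in both directions. To do better, we show that strong coupling is necessarily almost bilinear. The next lemma is a high-dimensional form of the classical log-Lipschitz estimate for Zygmund (1945) functions. It assumes no bound on the mixed derivatives.

**Lemma 3.** *Let $\rho\in C^2$ satisfy $\|\nabla^2_{xx}\rho\|\le1$ and $\|\nabla^2_{yy}\rho\|\le1$ everywhere. Let $H$ be the average of $\nabla^2\rho$ over the ball $\|z\|\le R$. Then, for $\|z\|\le R$ and $0<\|\xi\|\le R$,*

$$\|\nabla\rho(z+\xi)-\nabla\rho(z)-H\xi\|\le C\|\xi\|\log\frac{2dR}{\|\xi\|}.$$

The devices can therefore send an averaged mixed Hessian once. The server adds the corresponding bilinear form to its loss and runs Algorithm 1.

**Theorem 1.** *Under Assumptions 1 and 2, a deterministic protocol finds an $\varepsilon$-solution at total cost*

$$\mathcal O\Big(\tau d_x\delta_x+\tau d_y\delta_y+d\min\big\{\tau\delta_{xy},\ \tau\bar\delta\log(d\tau\delta_y)+d_*\log(2+d\tau\delta_{xy})\big\}\Big).$$

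#### 6.1.1 LOWER BOUNDS

A zero-chain with hidden directions (Carmon et al., 2020) does not suffice against arbitrary protocols, because a machine that knows the directions can send the solution. We need a chain that neither party knows, in which every step costs $\Omega(d_x)$ bits and all steps reuse the same $d_x$ coordinates.

We start from a two-party version of the sink-of-verifiable-line problem (Abbott et al., 2004; Bitansky et al., 2015).

**Definition 1.** *Fix integers $T\le W$ and $n$, and let $N=W^3$ and $Q=W^5$. For each $t\in[T]$:*

- *Alice holds $a_t\in\{0,1\}^n$ and a table $U_t:\mathbb Z_N\to[Q]$;*
- *Bob holds tables $B_t:\{0,1\}^n\to\mathbb Z_N$ and $V_t:\mathbb Z_N\to[Q]$.*

*Define pointers by $p_0=0$ and $p_t=p_{t-1}+B_t(a_t)$. Let $\mathbb P_0$ be the uniform distribution on inputs. Let $\mathbb P_1$ be $\mathbb P_0$ conditioned on $U_t(p_t)=V_t(p_t)$ for all $t$. Bob must output $p_T$.*

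The tables $U_t,V_t$ let the parties check a proposed pointer cheaply. They do not help much in finding one.

**Lemma 4.** *Let $W\ge C$ and $n\ge200\log W$. If a deterministic protocol exchanges at most $W$ bits and succeeds with $\mathbb P_1$-probability at least $1/2$, then Alice sends at least $nT/20$ bits on some input.*

The proof combines a rectangle argument in the spirit of Razborov (1992) with the min-entropy bookkeeping used in lifting theorems (Göös et al., 2017).

Next we turn the line into a smooth objective. We store one checkpoint per scale, an idea from reversible pebbling (Bennett, 1989) that Hubáček and Yogev (2017) used for continuous local search. Here the scales must be arranged so that $T$ steps need an optimality gap of only $\mathcal O(T)$, with almost no curvature in $x$.

**Lemma 5.** *Let $K\le T\le W$, where $K,T$ are powers of two and $W\ge C$. Let $\kappa\ge1$ and $\sigma\in\{1,2^{-1/4},2^{-2/4},\dots\}$. Suppose*

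$$d_x\ge\max\{K,C\log W\},\qquad d_y\ge K+C\log(2T/\sigma)\log W,$$

*and set $n=\lfloor d_x/1000\rfloor$. There are smooth functions $h_0$, $F_A$, $F_B$, where $h_0$ is public, $F_A$ depends only on Alice's input and $F_B$ only on Bob's. With $\mathbb P_1$-probability at least $0.98$, the function $\bar h=h_0+F_A+F_B$ has the following properties.*

1. *$\bar h(0)-\inf\bar h\le CT$, and $\nabla\bar h(0)$ does not depend on the inputs.*
2. *The pointer $p_T$ can be read off any point with $\|\nabla\bar h\|\le1/100$.*
3. *The norms of the $(xx,xy,yy)$ blocks of $\nabla^2F_A$ and $\nabla^2F_B$ are at most*

$$C\Big(\frac1{\kappa\Lambda},\ 1,\ \frac1\sigma+\frac\kappa\Lambda\Big)\quad\text{and}\quad C\Big(\sigma,\ 1,\ \frac1\sigma\Big),$$

*respectively. Here $\Lambda=1+\frac14\ln K$ if $K<T$, and $\Lambda=\infty$ if $K=T$.*

The gain $\Lambda$ comes from cutting off a bilinear form over many scales. The same effect explains why pure second derivatives do not control mixed ones in the supremum norm (de Leeuw and Mirkil, 1964).

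**Theorem 2.** *Let $W\ge\tau\delta_y$ be an integer, and let $d_*\ge C\log(\tau\delta_y)\log W$. Consider a protocol of total cost at most $W$ that solves every problem satisfying Assumptions 1 and 2.*

*(a) If $M\ge3$, its uplink cost is*

$$\Omega\Big(\tau d_x\delta_x+\tau d_y\delta_y+d\min\big\{\tau\delta_{xy},\ \tau\delta_y,\ \tau\bar\delta\log d_*+d_*\big\}\Big).$$

*(b) If $M=2$, its uplink cost is $\Omega\big(\tau d_x\delta_x+\tau d_y\delta_y+\tau d\min\{\delta_{xy},\bar\delta\}\big)$.*

The budget $W$ may be exponential in $d_*/\log(\tau\delta_y)$. Some limit is necessary, since otherwise the server could describe its whole loss to a device.

Part (a) uses the fact that Assumption 2 constrains only the average loss. In part (b) we have $r=(h_2-h_1)/2$, so separation fails even under pairwise similarity.

**Corollary 1.** *Let $M\ge3$, $\delta_{xy}\le\delta_y$ and $d_*\ge C\log^2(d\tau\delta_y)$. The optimal total cost lies between $\Omega(\mathcal B)$ and $\mathcal O(\mathcal B\log(d\tau\delta_y))$. It equals $\Theta(\mathcal B)$ in each of the following cases:*

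- *the first argument attains the minimum in (3);*
- *$\tau\bar\delta\ge d_*$ and $d\tau\delta_y\le d_*^{\mathcal O(1)}$.*

For $\delta_{xy}>\delta_y$, the two theorems still match up to logarithms when $\tau\delta_y\ge d_*$. They leave a gap when both $\delta_{xy}>\delta_y$ and $\tau\delta_y<d_*$.

### 6.2 SIMILARITY DESCRIBED BY A MATRIX

**Corollary 2.** *Replace Assumption 2 by $-\Sigma\preceq\nabla^2r\preceq\Sigma$, where $\Sigma$ is known and has eigenvalues $\mu_1\ge\dots\ge\mu_d\ge C/\tau$. Let $k_0=\lceil C\log^2(d\tau\mu_1)\rceil$, and suppose that $2k_0\le d$ and $\mu_{2k_0}\ge\mu_1/2$. For $M\ge2$, the optimal total cost is*

$$\tau\sqrt{\mu_1}\sum_{k=1}^d\sqrt{\mu_k}$$

*up to powers of $\log d$. The upper bound does not need the condition on $\mu_{2k_0}$.*

If $\Sigma$ bounded $\nabla^2h$ itself, randomized coordinate descent would need only $\mathcal O(\tau\operatorname{tr}\Sigma)$ partial derivatives. Under similarity, direction $k$ costs $\sqrt{\mu_1\mu_k}$ in place of $\mu_k$.

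## REFERENCES

[HASCA] Complexity-separated schemes for addressing structured heterogeneity in federated learning. Anonymous manuscript.

T. Abbott, D. Kane, P. Valiant. On algorithms for Nash equilibria. Manuscript, 2004.

D. Alistarh, J. Korhonen. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.

Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

Y. Babichenko, S. Dobzinski, N. Nisan. The communication complexity of local search. STOC, 2019.

C. Bennett. Time/space trade-offs for reversible computation. SIAM J. Comput., 1989.

N. Bitansky, O. Paneth, A. Rosen. On the cryptographic hardness of finding a Nash equilibrium. FOCS, 2015.

D. Bylinkin et al. Accelerated methods with complexity separation under data similarity for federated learning problems. arXiv:2601.08614, 2026.

Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

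P. Davies et al. New bounds for distributed mean estimation and variance reduction. ICLR, 2021.

K. de Leeuw, H. Mirkil. A priori estimates for differential operators in $L_\infty$ norm. Illinois J. Math., 1964.

A. Gasnikov, D. Kovalev, G. Malinovsky. An optimal algorithm for strongly convex min-min optimization. Preprint, 2022.

M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.

K. Gruntkowska, A. Tyurin, P. Richtárik. Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. arXiv:2402.06412, 2024.

P. Hubáček, E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. SODA, 2017.

J. Körner, K. Marton. How to encode the modulo-two sum of binary sources. IEEE Trans. Inf. Theory, 1979.

D. Kovalev et al. Optimal gradient sliding and its application to distributed optimization under similarity. NeurIPS, 2022.

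G. Lan. Gradient sliding for composite optimization. Math. Program., 2016.

N. T. Nguyen et al. Complexity of multiblock convex-concave saddle-point problems with general smooth coupling. arXiv:2610.12656, 2026.

K. K. Patel et al. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

A. Razborov. On the distributional complexity of disjointness. Theor. Comput. Sci., 1992.

M. Safaryan, F. Hanzely, P. Richtárik. Smoothness matrices beat smoothness constants. NeurIPS, 2021.

O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.

J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.

A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

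B. Woodworth, K. Mishchenko, F. Bach. Two losses are better than one. ICML, 2023.

P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.

A. Zygmund. Smooth functions. Duke Math. J., 1945.

# APPENDIX

## A PROOF OF LEMMA 1

Round $\sqrt k\,g_m/\eta$ to a nearest point $q_m\in\mathbb Z^k$. The sum $\sum_mq_m$ determines the mean to within $\eta/2$. It lies in a ball of radius $\varrho=M\sqrt k(1+R/\eta)$ whose center the server knows.

Let $\mathcal E$ be the set of nonzero integer vectors of norm at most $2\varrho$. Counting points on one axis and comparing volumes give

$$2\varrho\le|\mathcal E|\le(C\varrho/\sqrt k)^k.$$

Take a prime $P\in(|\mathcal E|,2|\mathcal E|]$. Every vector of $\mathcal E$ is nonzero modulo $P$. By a union bound, some $\alpha\in\mathbb Z_P^k$ satisfies $\langle\alpha,v\rangle\not\equiv0\pmod P$ for all $v\in\mathcal E$.

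Each device sends $\langle\alpha,q_m\rangle\bmod P$. The server adds the residues, including its own. The hash is injective on the integer points of its ball, so the result identifies $\sum_mq_m$. $\square$

## B PROOF OF LEMMA 2

Let time be the distance travelled. Between refreshes, $z$ follows a $C^1$ vector field until the algorithm stops. Since $s_i\le\Delta/(20\varepsilon)$, up to time $5\Delta/(2\varepsilon)$ all points below lie in the region where (4) holds.

At every time, $\|\hat z_j-z_j\|\le2s_j$. Let $\hat z'$ be the shared point at the last refresh of block $i$, or $0$ if there has been none. Then $\|\hat z'_j-z_j\|\le2s_j+s_i$. Changing one block at a time in (4) gives

$$\|e_i-\nabla_i\tilde r(z)\|\le\eta+4J\eta\le5J\eta,\qquad\|\nabla_i\tilde r(\hat z)-\nabla_i\tilde r(z)\|\le3J\eta .$$

Hence $g=\nabla\tilde h(z)+e$ satisfies $\|g-\nabla h(z)\|\le5J^{3/2}\eta=\varepsilon/4$, and the output is an $\varepsilon$-solution. Before stopping,

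$$\frac{\mathrm d}{\mathrm dt}h(z)=-\frac{\langle\nabla h(z),g\rangle}{\|g\|}\le-\|g\|+\frac\varepsilon4\le-\frac\varepsilon2 .$$

The algorithm therefore stops by time $2\Delta/\varepsilon$, after at most $40J^{3/2}\tau\nu_i$ refreshes of block $i$.

At a refresh, the devices know $z_i$ to within $2s_i$. The server knows $\nabla_ih(\hat z)$ to within $8J\eta$, from $e_i+\nabla_i\tilde h(\hat z)$. By Lemma 1, a refresh costs $\mathcal O(d_i\log(2J))$ bits, including a flag for termination. $\square$

## C PROOF OF LEMMA 3

Write $D_\xi f(z)=f(z+\xi)-f(z)$. If $\xi,\xi'$ lie in the same block, then $|D_\xi D_{\xi'}\rho|\le\|\xi\|\|\xi'\|$.

Take three arbitrary increments of norm at most $s$, and split each into its $x$ and $y$ parts. Their triple difference becomes a sum of eight shifted triple differences. In each of these, two increments belong to the same block. Thus $|D_\xi D_{\xi'}D_{\xi''}\rho|\le16s^2$.

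For a unit vector $e$ inside one block, $|\langle\nabla\rho,e\rangle-D_{se}\rho/s|\le s/2$. Each block of $D_\xi D_{\xi'}\nabla\rho$ therefore has norm at most $18s$, and

$$\|D_\xi D_{\xi'}\nabla\rho\|\le26s\qquad\text{for }\|\xi\|,\|\xi'\|\le s. \tag{5}$$

Fix a unit vector $v$ and put $q(z,s)=D_{sv}\nabla\rho(z)/s$. By (5), $\|q(z,s)-q(z',s)\|\le26$ when $\|z-z'\|\le s$. Moreover,

$$q(z,2s)-q(z,s)=\tfrac12\big[q(z+sv,s)-q(z,s)\big], \tag{6}$$

which has norm at most $13$. Doubling $s$ until it exceeds $4R$, we obtain

$$\|q(z,s)-q(z',s)\|\le C\log(2R/s)\qquad\text{for }\|z\|,\|z'\|\le2R,\ s\le R. \tag{7}$$

Let $Z$ be uniform in the ball of radius $R$, and let $\bar q(s)=\mathbb E\,q(Z,s)$. Then $\bar q(s)\to Hv$ as $s\to0$. The total variation distance between $Z$ and $Z+sv$ is at most $1-(1-s/R)^d\le ds/R$. So (6) and (7) give

$$\|\bar q(2s)-\bar q(s)\|\le\min\Big\{13,\ C\frac{ds}R\log\frac{2R}s\Big\}.$$

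Sum this over the scales $s/2,s/4,\dots$. The scales above $R/d^2$ contribute $\mathcal O(\log(2d))$, and the rest contribute $\mathcal O(1)$. Hence $\|\bar q(s)-Hv\|\le C\log(2d)$.

By (7), also $\|q(z,s)-\bar q(s)\|\le C\log(2R/s)$. Taking $\xi=sv$ finishes the proof. $\square$

## D PROOF OF THEOREM 1

For the first argument of the minimum, apply Lemma 2 with $\tilde h=h_1$, $\nu_x=\delta_x+\delta_{xy}$ and $\nu_y=\delta_y+\delta_{xy}$.

For the second, apply Lemma 3 to $\rho(x,y)=r(x/\sqrt{\delta_x},y/\sqrt{\delta_y})$ with $R=6\sqrt{\delta_y}\,\Delta/\varepsilon$. This radius covers all points and increments in (4).

Let $A$ be the average of $\nabla^2_{xy}r$ over the ellipsoid $\delta_x\|x\|^2+\delta_y\|y\|^2\le R^2$. Each machine averages its own mixed Hessian over this set. The server's average predicts the mean up to $\|A\|_F\le\sqrt d\,\delta_{xy}$. By Lemma 1, the server obtains $\hat A$ with $\|\hat A-A\|\le1/\tau\le\bar\delta$ at cost $\mathcal O(dd_*\log(2+d\tau\delta_{xy}))$.

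Put $\tilde h=h_1+x^\top\hat Ay$. The diagonal Hessian blocks of $\tilde r$ equal those of $r$. For the off-diagonal increments we use

$$s\ln\frac{2dR}s\le s\ln\frac{2dR}{s_0}+s_0,\qquad s_0=\frac{c\eta}{\sqrt{\delta_y}},\qquad\frac R{s_0}=\mathcal O(\tau\delta_y).$$

Lemma 3, applied with $s=\sqrt{\delta_y}\|y-y'\|$ and with $s=\sqrt{\delta_x}\|x-x'\|$, then yields

$$\|\nabla_x\tilde r(x,y)-\nabla_x\tilde r(x,y')\|\le\gamma\|y-y'\|+\eta,$$

$$\|\nabla_y\tilde r(x,y)-\nabla_y\tilde r(x',y)\|\le\gamma\|x-x'\|+\eta,$$

where $\gamma=C\bar\delta\log(d\tau\delta_y)$. Apply Lemma 2 with $\nu_x=\delta_x+\gamma$ and $\nu_y=\delta_y+\gamma$. $\square$

## E PROOF OF LEMMA 4

Here $o(1)$ denotes a quantity that tends to zero as $W\to\infty$, uniformly in the other parameters.

Suppose Alice sends at most $u$ bits. Append a verification: Bob sends his answer $\hat p$ and $V_T(\hat p)$, and Alice *accepts*, using one bit, if this value equals $U_T(\hat p)$. The protocol tree now has depth at most $2W$, and $\mathbb P_1(\text{accept})\ge1/2$.

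At a node $\pi$, consider the uniform distribution on Alice's inputs that are consistent with $\pi$ and with her actual data of indices below $t$. Call step $t$ *exposed* at $\pi$ if her actual $a_t$ has probability at least $2^{-n/2}$ under this distribution. No step is exposed at the root.

In Steps 1 and 2, fix $t$ and both parties' data of indices below $t$. Let $\mathbb P_0'$ and $\mathbb P_1'$ be the laws of the remaining data. With $m=T-t+1$,

$$\frac{\mathrm d\mathbb P_1'}{\mathrm d\mathbb P_0'}=Q^m\,\mathbf 1\big[U_s(p_s)=V_s(p_s)\text{ for all }s\ge t\big]. \tag{8}$$

**Step 1: a rectangle bound.** Let $\mathcal R=\mathcal X\times\mathcal Y$ satisfy $\mathbb P_0'(\mathcal R)\ge2^{-3W}$. Suppose that every value of $a_t$ has probability at most $2^{-n/4}$ in $\mathcal X$. We claim that

$$\mathbb P_1'(\mathcal R)\ge(1-o(1))\,\mathbb P_0'(\mathcal R). \tag{9}$$

Draw the input uniformly from $\mathcal R$, and write $a=(a_s)_{s\ge t}$ and $B=(B_s)_{s\ge t}$. Given $(a,B)$, the pointers are fixed, and the vectors $(U_s(p_s))_s$ and $(V_s(p_s))_s$ are independent. Let $\alpha,\beta$ be their densities relative to the uniform law on $[Q]^m$. The conditional expectation of (8) is

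$$\mathbb E_{\rm unif}[\alpha\beta]\ge1-\mathbb E_{\rm unif}(1-\alpha)_+-\mathbb E_{\rm unif}(1-\beta)_+ .$$

It thus suffices to show that, with probability $1-o(1)$, both vectors are $o(1)$-close to uniform in total variation.

Order the cells $(s,p)$. For each value of $a$, define

$$\iota_a(s,p)=\log Q-H\big(U_s(p)\mid\text{entries in earlier cells},\ a\big)\ge0,$$

where $H$ is Shannon entropy. The chain rule and the size of $\mathcal X$ give $\mathbb E_a\sum_{s,p}\iota_a(s,p)\le3W$.

*Mark* a cell if $\iota_a(s,p)>W^{-4/3}$. By Markov's inequality, with probability $1-o(1)$ at most $W^{8/3}$ cells are marked. Let $\mathcal H(a)$ be the marked set in that case, and the empty set otherwise. Define marks and $\mathcal H'(B)$ in the same way from $V$.

Conditioning reduces entropy. So if no cell $(s,p_s)$ is marked, each of the two vectors has relative entropy at most $TW^{-4/3}\le W^{-1/3}$ from uniform, and Pinsker's inequality applies. It remains to show that the pointers rarely hit $\mathcal H(a)\cup\mathcal H'(B)$.

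For a fixed set $\mathcal S$ of at most $W^{8/3}$ cells, let

$$\phi_{\mathcal S}(B)=\Pr_{a}\big[(s,p_s)\in\mathcal H(a)\cup\mathcal S\text{ for some }s\ge t\big].$$

For the moment, let $B$ be uniform over all tables, and condition on $B_{t+1},\dots,B_T$. Then $\phi_{\mathcal S}$ is a sum of independent terms, one for each value of $a_t$. Each term lies between zero and the probability of that value. For fixed $a$ every $p_s$ is uniform, so the mean is at most $2W^{8/3}/N=2W^{-1/3}$. Hoeffding's inequality gives

$$\Pr\big[\phi_{\mathcal S}>3W^{-1/3}\big]\le\exp\big(-2W^{-2/3}2^{n/4}\big)\le\exp(-W^{49}).$$

There are at most $2^{W^4}$ sets $\mathcal S$, and conditioning on $\mathcal Y$ multiplies probabilities by at most $2^{3W}$. Hence $\phi_{\mathcal H'(B)}(B)\le3W^{-1/3}$ with probability $1-o(1)$ in $\mathcal Y$. Since $a$ and $B$ are independent in $\mathcal R$, this proves (9).

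**Step 2: acceptance requires exposure.** Stop the protocol when step $t$ is first exposed, or at a leaf if it never is. Exposure depends only on the node and on Alice's input. We therefore obtain a partition of the inputs into at most $2^{2W+2}$ rectangles.

The *reference node* of such a rectangle is the last node at which step $t$ was unexposed. Each node is the reference of at most two rectangles. Discard the following two kinds of rectangle.

- Those of $\mathbb P_0'$-mass below $2^{-3W}$. Their total mass is $o(1)$.
- Those whose mass is below $W^{-2}$ times the mass of their reference node. Their total mass is at most $2(2W+1)W^{-2}=o(1)$.

In a remaining rectangle, each value of $a_t$ has probability at most $W^22^{-n/2}\le2^{-n/4}$, so (9) applies. The laws that $\mathbb P_0'$ and $\mathbb P_1'$ induce on the partition are thus $o(1)$-close in total variation.

Acceptance without exposure is a union of rectangles of the partition. Under $\mathbb P_0'$ it has probability at most $N/Q=o(1)$, because it requires $U_T$ and $V_T$ to agree somewhere. Its $\mathbb P_1'$-probability is therefore $o(1)$ as well. Averaging over the earlier data gives

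$$\mathbb P_1(\text{step }t\text{ is exposed at some time})\ge0.4\qquad\text{for every }t.$$

Consequently, with $\mathbb P_1$-probability at least $1/4$, at least $T/5$ steps are exposed at some time.

**Step 3: exposure requires uplink bits.** Fix Bob's input. We describe any input of Alice with at least $T/5$ exposed steps as follows.

1. Give the transcript. There are at most $2^{u+1}$ choices.
2. For each $t$, give a time at which it is exposed, or state that there is none.
3. List $(a_t,U_t)$ in order of $t$. For an exposed step, the earlier information leaves at most $2^{n/2}$ choices for $a_t$.

Such inputs form a fraction at most $2^{u+1}(2W+2)^T2^{-nT/10}$ of all her inputs. Since $\mathbb P_1\le Q^T\mathbb P_0$, we get

$$\tfrac14\le Q^T\,2^{u+1}(2W+2)^T\,2^{-nT/10}.$$

With $Q=W^5$ and $n\ge200\log W$, this gives $u\ge nT/20$. $\square$

## F PROOF OF LEMMA 5

We use large absolute constants $\Gamma_1,\Gamma_2,\Gamma_3,\Gamma_4$, chosen in this order. In this appendix $C$ is independent of them, while $\mathcal O(\cdot)$ may depend on $\Gamma_1,\Gamma_2,\Gamma_3$.

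### F.1 CODES AND VARIABLES

A *key* is a triple in $[T]\times\mathbb Z_N\times[Q]$. Put

$$\mathcal U_t=\{(t,p,U_t(p)):p\in\mathbb Z_N\},\qquad\mathcal V=\{(t,p,V_t(p)):t\in[T],\ p\in\mathbb Z_N\}.$$

With probability at least $1-TN/Q\ge0.99$, each $\mathcal U_t\cap\mathcal V$ consists only of the *true key* $k_t=(t,p_t,U_t(p_t))$.

We use three public codes. Each consists of unit vectors whose pairwise inner products are at most $1/10$ in absolute value. They assign

- a vector in $\mathbb R^q$ to each key, where $q=\lceil C\log W\rceil$, and we identify the key with this vector;
- a vector $[p]\in\mathbb R^q$ to each pointer value;
- a vector $[t,a]\in\mathbb R^{d_x}$ to each pair in $[T]\times\{0,1\}^n$.

By Hoeffding's inequality, independent normalized sign vectors have the required separation with high probability.

For each multiple $s<T$ of $K$, let $A_s$ be the matrix with columns $[s+j,a_{s+j}]$, $j\in[K]$. Since $K\le d_x$, the bound for subgaussian matrices (Vershynin, 2018, Theorem 4.4.5) gives $\|A_s\|\le C$ with probability at least $1-2e^{-d_x}$ over the code. We may thus fix separated codes for which all these bounds hold for 99% of the sequences $(a_t)$. From now on, assume these norm bounds and the uniqueness of the true keys.

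Write $T=2^\ell$, $K=2^k$ and $\sigma=2^{-\ell_0/4}$. The variable $y$ contains a *label* $\lambda=(\lambda',\lambda'')\in\mathbb R^K\times\mathbb R^q$ and *registers* $w_i\in\mathbb R^q$ for $-\ell_0\le i\le2\ell$. Any other coordinates are unused. Set

$$\sigma_i=2^{i/4},\qquad u_i=w_i/\sigma_i,\qquad E_i=\sigma_i+\sigma_i^2 .$$

The intended behaviour is as follows. The registers store checkpoints that certify progress up to some time $s$. Alice's function then draws $\lambda$ to a label for $(s,p_s)$, and this draws $x$ to $[s+1,a_{s+1}]$. Bob's function reads both and pushes the lowest register towards $k_{s+1}$.

### F.2 BUILDING BLOCKS

Let $\varphi,\omega$ be smooth radial functions with values in $[0,1]$, nonincreasing in the radius.

- The *test* $\varphi$ equals one up to radius $1/40$ and zero from radius $1/20$.
- The *well* $\omega$ vanishes from radius $1/10$ and has slope at most $-1$ on $[1/40,1/20]$.

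The *push* towards a key $c$ is

$$P_c(u)=\big(\tfrac12\|u-c\|^2-13\big)\varphi(u/80)\in[-13,0].$$

Its gradient is $u-c$ when $\|u\|\le2$.

With $\hat u=u/\|u\|$, the *obstacle* is

$$\Omega(u)=\beta_1(\|u\|)+\beta_2(\|u\|)\sum_{\text{keys }c\notin\mathcal V}\varphi\big((\hat u-c)/8\big).$$

Both $\beta_1$ and $\beta_2$ are smooth and nondecreasing. The first vanishes on $[0,3/2]$ and has slope one on $[2,\infty)$. The second vanishes on $[0,3/4]$, has slope at least one on $[0.9,1.1]$, and is constant after $2$. The summands have disjoint supports, so $\|\nabla^2\Omega\|\le C$. We use two further facts.

**(O1)** The radial derivative of $\Omega$ is nonnegative. It is at least one if $\|u\|\ge2$, or if $\|u-c\|\le1/10$ for a key $c\notin\mathcal V$. In the latter case $\|\hat u-c\|\le1/5$, so the summand for $c$ equals one.

**(O2)** If $c\in\mathcal V$ and $\nabla\Omega(u)\ne0$, then $\langle u-c,\hat u\rangle\ge1/4$. Indeed, either $\|u\|\ge3/2$, or $\|u\|\ge3/4$ and $\langle\hat u,c\rangle\le1/10+2/5$.

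Finally, we define the coupling. Let $\varrho^2=\|x\|^2/\kappa^2+\|\lambda\|^2$ and

$$R_s(x,\lambda)=\langle x,A_s\lambda'\rangle\,\psi,\qquad\psi=\Psi\Big(\frac{\ln(\varrho/\varrho_0)}\Lambda\Big).$$

Here $\Psi:\mathbb R\to[0,1]$ is smooth, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. The absolute constant $\varrho_0$ is fixed below. If $K=T$, take $\psi\equiv1$.

In the variables $(x/\kappa,\lambda)$ we have $\|\nabla\psi\|\le C/(\Lambda\varrho)$ and $\|\nabla^2\psi\|\le C/(\Lambda\varrho^2)$. Every term in a pure second derivative of $R_s$ contains a derivative of $\psi$. Hence, with $C$ independent of $\varrho_0$,

$$|R_s|\le C\|x\|\|\lambda\|,\qquad\|\nabla_xR_s\|\le C\|\lambda\|,\qquad\|\nabla_\lambda R_s\|\le C\|x\|, \tag{10}$$

$$\|\nabla^2_{xx}R_s\|\le\frac C{\kappa\Lambda},\qquad\|\nabla^2_{x\lambda}R_s\|\le C,\qquad\|\nabla^2_{\lambda\lambda}R_s\|\le\frac{C\kappa}\Lambda. \tag{11}$$

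Let $\mathcal D=\{\|x\|\le C_1,\ \|\lambda\|\le2\}$. The constant $C_1$ is determined in Step 1 of F.5 and does not depend on $\varrho_0$. Set $\varrho_0=C_1+3$, so that $\psi=1$ near $\mathcal D$. Let $C_2$ bound $|R_s|$ on $\mathcal D$.

### F.3 THE FUNCTIONS

Alice's function is a smoothed decision tree. A node $v=(i,s,p)$ has level $i$, progress $s$ and stored pointer $p$. The root is $(2\ell,0,0)$. The node tests whether $u_i$ is near a key in $\mathcal U_{t(v)}$, where

$$t(v)=s+2^{\lfloor i/2\rfloor}\quad(i\ge0),\qquad t(v)=s+1\quad(i<0).$$

Its children are as follows.

- If $i>-\ell_0$, it has a *failure child* $v_\bot=(i-1,s,p)$.
- If $i$ is positive and odd, it has a *success child* $v_c=(i-1,t(v),p')$ for each key $c=(t(v),p',\cdot)\in\mathcal U_{t(v)}$.

Nodes without success children are called *final*. By induction, the progress at a level $i\ge0$ is a multiple of $2^{\lceil i/2\rceil}$. Below a node $(2j,s,p)$, the progress stays in $[s,s+2^j)$.

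Every final node other than the root has a *target*. This is an ancestor that tests the same time and from which it descends through a failure edge. For a failure child, the target is its parent. A success child at level $2j$, whose parent has progress $s'$, tests the time $s'+2^{j+1}$. Its target is its grandparent.

For a final node with target at level $j$, put $\Pi_{v,c}=\sigma_jP_c(u_j)$. For all other nodes, including the root, put $\Pi_{v,c}=0$. The local term of $v=(i,s,p)$ is

$$g_v=\sum_{c\in\mathcal U_{t(v)}}\Big[\varphi(u_i-c)\big(\Pi_{v,c}-L_{i-1}\big)-\Gamma_3\sigma_i\,\omega(u_i-c)\Big]+g_v^\lambda+g_v^x, \tag{12}$$

where

$$g^\lambda_v=-\mathbf 1[i=0]\,\Gamma_2\big(\chi(\langle\lambda,b_{s,p}\rangle)+3\big),\qquad g^x_v=-\mathbf 1[i=2k]\,\Gamma_1(R_s+C_2).$$

Here $b_{s,p}=(e_{1+(s\bmod K)},[p])$, with $e_j$ a standard basis vector. The function $\chi$ is smooth and bounded, satisfies $|\chi'|\le1$ and $|\chi''|\le C$, and equals the identity on $[-4,4]$.

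Choose $\Gamma'=\mathcal O(1)$ so that $|\Pi_{v,c}|+\Gamma_3\sigma_i+|g_v^\lambda|+|g_v^x|\le\Gamma'\sigma_i$ on $\mathcal D$. The numbers $L_i$ in (12) are defined by $L_{-\ell_0-1}=0$ and

$$L_i=\begin{cases}2L_{i-1}+\Gamma'\sigma_i,&i\text{ positive and odd},\\ L_{i-1}+\Gamma'\sigma_i,&\text{otherwise.}\end{cases}$$

For $i\le0$, a geometric sum gives $L_i=\mathcal O(\sigma_i)$. For $i>0$,

$$L_i\le C\Gamma'\,2^{i/2}\sum_{j\le i}2^{j/4-\max\{j,0\}/2}=\mathcal O(\sigma_i^2).$$

Thus $L_i=\mathcal O(E_i)$ at every level.

Treating absent children as zero, define

$$G_v=g_v+\Big(1-\sum_c\varphi(u_i-c)\Big)G_{v_\bot}+\sum_c\varphi(u_i-c)\,G_{v_c},\qquad F_A=G_{\rm root},$$

with sums over $c\in\mathcal U_{t(v)}$. Induction on the level gives

$$-L_i\le G_v\le0\quad\text{on }\mathcal D. \tag{13}$$

For Bob, let $\operatorname{next}(t,a,p)=(t,p',V_t(p'))$ with $p'=p+B_t(a)$, and set

$$F_B=\sigma\sum_{t,a,p}\varphi(x-[t,a])\,\varphi(\lambda''-[p])\,P_{\operatorname{next}(t,a,p)}(u_{-\ell_0})+\Gamma_4\sum_iE_i\,\Omega(u_i).$$

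We call the first sum the *reader*. Its terms have disjoint supports. The public function is

$$h_0=\frac{\Gamma_1}2\|x\|^2+\frac{\Gamma_2}2\|\lambda\|^2.$$

### F.4 PROPERTIES 1 AND 3

Expand $F_A=\sum_v\theta_v(w)g_v$, where $\theta_v$ is the product of the edge weights from the root to $v$. For a direction $\xi$ with components $\xi_j$ in the registers, put $\alpha_i=\sum_{j\ge i}\|\xi_j\|/\sigma_j$.

At each node, the edge weights are nonnegative and sum to at most one. Locally, at most two of them are nonzero. The product rule therefore gives, for sums over the nodes of level $i$,

$$\sum_v\theta_v\le1,\qquad\sum_v|\partial_\xi\theta_v|\le C\alpha_i,\qquad\sum_v|\partial^2_\xi\theta_v|\le C\alpha_i^2. \tag{14}$$

**Property 1.** Since $\sum_iE_i\le CT$, we have $|F_A|\le\mathcal O(T)+C\Gamma_1\|x\|\|\lambda\|$. For large $\Gamma_2$, the function $h_0$ dominates the last term. Also $F_B\ge-13$ and $F_B(0)=0$. The optimality gap is therefore $\mathcal O(T)$.

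Near the origin all tests fail and $F_B$ vanishes. The only nonzero part of $\nabla\bar h(0)$ is $\nabla_\lambda\bar h(0)=-\Gamma_2b_{0,0}$, which does not depend on the inputs.

**Property 3.** The sum in (12) depends only on $u_i,u_{i+1},u_{i+2}$. Its value and first two derivatives in these variables are $\mathcal O(E_i)$. By (14), these sums contribute to $|\partial_\xi^2F_A|$ at most

$$\mathcal O\Big(\sum_iE_i\alpha_i^2\Big)=\mathcal O\Big(\frac1\sigma\sum_i\Big(\sum_{j\ge i}2^{-(j-i)/4}\|\xi_j\|\Big)^2\Big)=\mathcal O\Big(\frac{\|\xi\|^2}\sigma\Big).$$

The last step is Young's convolution inequality. The terms $g_v^\lambda$ contribute $\mathcal O(\|\xi\|^2)$. Both contributions lie in the $yy$ block.

The terms $g_v^x$ contribute (11), together with terms in which $\theta_v$ is differentiated. If $K=T$, there are no such terms, because $v$ is the root. Otherwise $\alpha_{2k}\le C\|\xi\|/\sqrt K$, and on the support of $\psi$ we have $\|x\|\le C\kappa K^{1/4}$ and $\|\lambda\|\le CK^{1/4}$. By (10) and (14), the additional $xw$, $\lambda w$ and $ww$ blocks are

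$$\mathcal O(K^{-1/4}),\qquad\mathcal O(\kappa K^{-1/4}),\qquad\mathcal O(\kappa K^{-1/2}).$$

As $K^{-1/4}\le1/\Lambda$, the bounds for $F_A$ follow. The bounds for $F_B$ follow by direct differentiation, using $E_i/\sigma_i^2\le2/\sigma$.

### F.5 PROPERTY 2

Fix a point with $\|\nabla\bar h\|\le1/100$.

**Step 1: the point lies in $\mathcal D$.** The reader has gradient of norm at most $C$. By (10), the $x$ and $\lambda$ components of $\nabla\bar h$ give

$$\Gamma_1\|x\|\le C\Gamma_1\|\lambda\|+C,\qquad\Gamma_2\|\lambda\|\le\sqrt2\,\Gamma_2+C\Gamma_1\|x\|+C.$$

When $\Gamma_2/\Gamma_1$ is large, these imply $\|\lambda\|\le2$ and $\|x\|\le C_1$ for an absolute constant $C_1$.

**Step 2: no register is near a false key.** Only the terms $\theta_vg_v$ of levels $i\le j$ depend on $w_j$. On $\mathcal D$, (14) gives

$$\|\nabla_{w_j}F_A\|=\mathcal O\Big(\sum_{i\le j}E_i/\sigma_j\Big)=\mathcal O(E_j/\sigma_j).$$

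The reader obeys the same bound. For large $\Gamma_4$, (O1) now shows that every $u_j$ has norm below $2$ and lies farther than $1/10$ from every key outside $\mathcal V$. So at a node testing time $t$, only the term $c=k_t$ can be active.

**Step 3: every test on the active path has a definite outcome.** We proceed down from the root. Let $v$ be a node of level $i$ with $\theta_v=1$, and let $c=k_{t(v)}$. Then $\nabla_{w_i}F_A=\nabla_{w_i}G_v$.

Suppose $1/40\le\|u_i-c\|\le1/20$. Differentiate $\bar h$ with respect to $w_i$ in the unit direction of $u_i-c$. There are four contributions.

- The test contributes $\sigma_i^{-1}\varphi'\cdot(\Pi_{v,c}+G_{v_c}-L_{i-1}-G_{v_\bot})$, where $\varphi'\le0$ is its radial slope. By (13), this is nonnegative.
- The well contributes at least $\Gamma_3$.
- The obstacle contributes zero, by (O2).
- The pushes from the next two levels and from the reader contribute at least $-C$.

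For large $\Gamma_3$ this is a contradiction. Hence the test either *succeeds*, with $\|u_i-c\|<1/40$, or *fails*, with $\|u_i-c\|>1/20$. The corresponding child, if present, has weight one.

This defines a path along which all tests are locally constant. Near our point, $F_A$ is the sum of the $g_v$ on this path. By Step 2, every node $(i,s,p)$ on it has $p=p_s$. The path ends with a success at a final node, or with a failure at the lowest level.

**Step 4: a push at a failed node cannot be balanced.** Suppose a node on the path, of level $j$ and testing time $t$, fails. Suppose also that the only push acting on $w_j$ is $\sigma_jP_{k_t}(u_j)$. Since $\|u_j\|<2$,

$$\nabla_{w_j}\bar h=(1+\beta)(u_j-k_t)+\beta'\nabla\Omega(u_j)\qquad\text{for some }\beta,\beta'\ge0,$$

where $\beta$ comes from the well. If $\nabla\Omega(u_j)=0$, this vector has norm above $1/20$. Otherwise, (O1) and (O2) show that its component along $\hat u_j$ is at least $1/4$. Both cases are impossible.

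**Step 5: the root succeeds.** A success at a final node other than the root puts its target in the situation of Step 4. This ending is therefore excluded.

Suppose instead that the path ends with a failure at $(-\ell_0,s,p_s)$. It then passes through $(0,s,p_s)$, and through a node of level $2k$ with progress $s_0=K\lfloor s/K\rfloor$. Hence

$$\|\nabla_\lambda\bar h-\Gamma_2(\lambda-b_{s,p_s})\|\le C\Gamma_1,\qquad\|\nabla_x\bar h-\Gamma_1(x-A_{s_0}\lambda')\|\le C.$$

Column $1+(s\bmod K)$ of $A_{s_0}$ is $[s+1,a_{s+1}]$. It follows that

$$\|\lambda-b_{s,p_s}\|\le\frac{C\Gamma_1}{\Gamma_2},\qquad\|x-[s+1,a_{s+1}]\|\le\frac C{\Gamma_1}+\frac{C\Gamma_1}{\Gamma_2}.$$

Both bounds are below $1/40$ for our choice of constants. Near the point, the reader therefore equals $\sigma P_{k_{s+1}}(u_{-\ell_0})$. Step 4, applied to the lowest node, excludes this ending too.

The root must succeed, so $\|u_{2\ell}-k_T\|<1/40$. The nearest key reveals $p_T$. $\square$

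## G PROOF OF THEOREM 2

**Scaling.** Given $\gamma\in[\delta_x,\delta_y]$, replace each function $F$ of Lemma 5 by

$$z\mapsto\frac{(100\varepsilon)^2}{c\gamma}\,F\Big(\frac{c\gamma z}{100\varepsilon}\Big).$$

This multiplies gradients by $100\varepsilon$ and Hessians by $c\gamma$. The factor $c$ absorbs the constants in Property 3. Let $T$ be the largest power of two not exceeding $c'\tau\gamma$, for a sufficiently small $c'\le1/2$. Then $1\le T\le W$, Assumption 1 holds, and every $\varepsilon$-solution reveals $p_T$.

**Allocation.** For $M\ge3$, set

$$h_1=h_0+F_B,\qquad h_2=MF_A,\qquad h_m=\frac{M-1}{M-2}\,h_1\quad(m\ge3).$$

Then $h=\bar h$ and $r=F_A$. For $M=2$, set $h_1=h_0+2F_B$ and $h_2=h_0+2F_A$. Then $h=\bar h$ and $r=F_A-F_B$.

Alice simulates machine 2, and Bob simulates all other machines. They abort if either cost bound would be exceeded. Suppose the parameters are chosen so that Property 3 implies Assumption 2. Bob then finds $p_T$ with probability at least $0.98\cdot2/3>1/2$. Fixing the randomness and applying Lemma 4 gives uplink cost $\Omega(nT)$. It remains to choose the parameters.

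**The diagonal terms.** Take $K=\kappa=\sigma=1$. Place the whole construction inside one block of (1), giving half of its coordinates to each variable of Lemma 5. With $\gamma=\delta_x$ or $\gamma=\delta_y$, this proves the bounds $\Omega(\tau d_x\delta_x)$ and $\Omega(\tau d_y\delta_y)$ for both allocations.

For the coupling terms it suffices to prove $\Omega(\tau d_x\gamma)$ for the values of $\gamma$ below, since $\tau d_y\gamma\le\tau d_y\delta_y$. We may assume $\gamma\ge\delta_x$, as the diagonal terms cover the other case. Put $\kappa=\sqrt{\delta_y/\delta_x}$.

**Part (a).** Take $\sigma=1$ and

$$\gamma=\min\big\{\delta_{xy},\ \delta_y,\ \max\{\bar\delta\log d_*,\ d_*/\tau\}\big\}.$$

Let $K$ be the largest power of two not exceeding $\min\{T,d_*/2\}$.

If $K=T$, the Hessian blocks of $r$ are bounded by $(0,\gamma,\gamma)$, and Assumption 2 holds.

If $K<T$, then $T>d_*/2$ and $K>d_*/4$. Hence $\tau\gamma>d_*$, which forces $\gamma\le\bar\delta\log d_*\le C\bar\delta\Lambda$. It follows that

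$$\frac\gamma{\kappa\Lambda}\le C\delta_x,\qquad\gamma\le\delta_{xy},\qquad\gamma\Big(1+\frac\kappa\Lambda\Big)\le C\delta_y .$$

Assumption 2 again holds for small $c$.

**Part (b).** Take $\gamma=\min\{\delta_{xy},\bar\delta\}$, $K=1$ and $\sigma\in[1/(2\kappa),1/\kappa]$. The Hessian blocks of $F_A-F_B$ are then bounded by $(\gamma/\kappa,\gamma,\gamma\kappa)$, which is at most $(\delta_x,\delta_{xy},\delta_y)$ in each entry.

In every case $\log(2T/\sigma)\le C\log(\tau\delta_y)$, so the dimension requirements of Lemma 5 are met. The largest of the three lower bounds is at least a third of their sum. $\square$

## H PROOFS OF COROLLARIES 1 AND 2

**Corollary 1.** Take $W=\lceil3d\tau\delta_y\rceil\ge\mathcal B$. Either the total cost exceeds $W$, or Theorem 2(a) applies. In both cases the cost is $\Omega(\mathcal B)$.

The upper bounds follow from Theorem 1. In the first listed case, use the first argument of its minimum. In the second case, its second argument is $\mathcal O(\tau\bar\delta\log d_*)$. $\square$

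**Corollary 2.** Work in the eigenbasis of $\Sigma$.

For the upper bound, let block $i$ contain the indices in $[2^{i-1},2^i)$, so that $J\le1+\log d$. Put $\nu_i=\sqrt{\mu_1\mu_{2^{i-1}}}$. Since $\|\Sigma^{-1/2}\nabla^2r\,\Sigma^{-1/2}\|\le1$, we have

$$\|\nabla^2_{ij}r\|\le\sqrt{\mu_{2^{i-1}}\mu_{2^{j-1}}}\le\min\{\nu_i,\nu_j\}.$$

Monotonicity of the eigenvalues gives $\sum_id_i\nu_i\le2\sqrt{\mu_1}\sum_k\sqrt{\mu_k}$. Apply Lemma 2 with $\tilde h=h_1$.

For the lower bound, fix $k\ge2k_0$. Let $y$ consist of coordinates $1,\dots,k_0$, and let $x$ consist of coordinates $k_0+1,\dots,k$. Choose

$$\delta_x=\mu_k/2,\qquad\delta_y=\mu_{k_0}/2,\qquad\delta_{xy}=\bar\delta .$$

Any residual that depends only on these coordinates and satisfies Assumption 2 obeys

$$|\xi^\top\nabla^2r\,\xi|\le\tfrac12\big(\sqrt{\mu_k}\|\xi_x\|+\sqrt{\mu_{k_0}}\|\xi_y\|\big)^2\le\xi^\top\Sigma\xi .$$

Theorem 2, with $W=\lceil3d\tau\mu_1\rceil$, therefore gives total cost $\Omega(\tau k\sqrt{\mu_1\mu_k})$. Finally, $\mu_{2k_0}\ge\mu_1/2$ implies

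$$\sqrt2\max_{k\ge2k_0}k\sqrt{\mu_k}\ \ge\ \max_kk\sqrt{\mu_k}\ \ge\ \frac{\sum_k\sqrt{\mu_k}}{1+\ln d}.\qquad\square$$
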